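# Nondecomposable solutions to random group equations and an application to Graver bases

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the nondecomposable solutions to a group equation with uniformly random coefficients and a fixed number $k\ge3$ of variables. The group has order $n\to\infty$ and a cyclic subgroup of bounded index, and the right-hand side is zero or random. The mean number is asymptotic to an explicit multiple of $(\log n)^k$, and the typical number to an explicit multiple of $(\log n)^{k-1}\log\log n$. Almost all of these solutions lie on Gomory fractional cuts. As an application, we determine the typical size of the Graver basis of a uniformly random integer matrix of fixed format $m\times(m+k)$, $k\ge3$, with entries in $[-N,N]$. It is asymptotic to an explicit multiple of $(\log N)^{k-1}\log\log N$, and almost all of its elements come from group relaxations.

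**Keywords:** Gomory corner polyhedron – irreducible group solutions – Hilbert basis – Graver basis – average-case analysis

## 1 Introduction

Group relaxations of integer programs go back to Gomory (1969). One selects a basis $B$ of the constraint matrix $A\in\mathbb Z^{m\times(m+k)}$ and allows the basic variables to become negative. What remains is an equation

$$a_1x_1+\dots+a_kx_k=b,\qquad x\in\mathbb Z_+^k, \tag{1}$$

in a finite abelian group $G$, here $\mathbb Z^m/A_B\mathbb Z^m$. We write $n=|G|$. For $t\in\mathbb R/\mathbb Z$, let $\langle t\rangle$ be its representative in $(0,1]$. Every character $\chi\colon G\to\mathbb R/\mathbb Z$ yields an inequality

$$\textstyle\sum_i\langle\chi(a_i)\rangle\,x_i\ \ge\ \langle\chi(b)\rangle \tag{2}$$

that is valid for all nonzero solutions. This is the Gomory fractional cut, with the fractional part $0$ read as $1$.

**Definition 1.** A nonzero solution $x$ to (1) is *irreducible*, or *nondecomposable*, if it is componentwise minimal among the nonzero solutions. It is *tight* if it satisfies (2) with equality for some $\chi$.

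Tight solutions are irreducible, because the coefficients in (2) are positive. For $b=0$, the irreducible solutions form the Hilbert basis of a simplicial cone, and every rational simplicial cone arises in this way.

**Example 2** (cf. Harris and Wehlau, 2006). The equation $x_1+3x_2+4x_3\equiv0\pmod 6$ has six irreducible solutions. The solutions $(6,0,0)$, $(3,1,0)$, $(0,2,0)$ and $(2,0,1)$ lie on the cut $x_1+3x_2+4x_3\ge6$, and $(0,0,3)$ lies on $5x_1+3x_2+2x_3\ge6$. The remaining one, $(1,1,2)$, is not tight.

Köppe et al. (2004) reformulate an integer program with one new variable per irreducible solution. Jach et al. (2006) use these solutions as the constraints of a linear program for simultaneous lifting. They tabulate them for the master equations of cyclic groups up to order 52, observe rapid growth, and ask how the group order should be weighed against the size of the resulting problems. Even for fixed $k$ the worst case is discouraging: the equation $x_1+\dots+x_k\equiv0\pmod n$ has $\binom{n+k-1}{k-1}$ irreducible solutions.

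We show that such equations are exceptional. Throughout, $k\ge3$ and $\kappa\ge1$ are fixed, and $G$ has a cyclic subgroup of index at most $\kappa$. This includes all cyclic groups. The coefficients $a_1,\dots,a_k$ are independent and uniform in $G$. We treat two models for the right-hand side together:

- $b=0$, in which case we put $\gamma=1$;
- $b$ is uniform in the subgroup generated by $a_1,\dots,a_k$, in which case we put $\gamma=1/k$.

As $n\to\infty$, the expected number of irreducible solutions is asymptotic to

$$\gamma\,\frac{1-1/k!}{(k-1)!\,\zeta(k)}\,(\log n)^k$$

(Theorem 9). This mean is dominated by rare equations. With probability tending to one, the number is $(\gamma+o(1))M_n$, where

$$M_n=\frac{(\log n)^{k-1}\log\log n}{(k-1)!\,(k-2)!\,\zeta(k)} \tag{3}$$

(Theorem 11). The tight solutions obey the same two formulas. No averaging over $n$ is needed.

Our application concerns the universal test set of Graver (1975); see De Loera et al. (2013) for its role in integer optimization. Write $y\sqsubseteq x$ if every $y_i$ lies between $0$ and $x_i$. The *Graver basis* $\mathcal G(A)$ consists of the $\sqsubseteq$-minimal nonzero integer vectors in the kernel of $A$. Already for $A=(1,\dots,1,N)$ it has at least $\binom{N+k-1}{k-1}$ elements. For fixed $m\ge1$ and $k\ge3$, we prove that almost all integer $m\times(m+k)$ matrices with entries in $[-N,N]$ satisfy

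$$|\mathcal G(A)|=(1+o(1))\,\frac{2^k\,m^{k-1}}{m+1}\binom{m+k}{m}\,\frac{(\log N)^{k-1}\log\log N}{(k-1)!\,(k-2)!\,\zeta(k)} \tag{4}$$

as $N\to\infty$ (Theorem 14). Moreover, tight solutions of the group relaxations supply all but a vanishing fraction of this test set.

The closest earlier results concern two variables, where Hilbert bases are described by continued fractions. Yao and Knuth (1975) showed that the partial quotients of a fraction with denominator $n$ have mean sum $\sim(6/\pi^2)(\log n)^2$. The typical sum is $\sim(12/\pi^2)\log n\log\log n$; see Aistleitner et al. (2024) for the sharp form and its history. Theorems 9 and 11 are analogues of these facts in all higher dimensions.

For more variables, the results known to us concern sets that are polylogarithmic even in the worst case. A corner polyhedron has $O((\log n)^{k-1})$ vertices (Shevchenko, 1981), and this order is attained (see Veselov and Chirkov, 2008). The same bound holds for the points that Gomory calls irreducible, which satisfy a stronger condition than Definition 1. Illarionov (2012, 2013) found the mean number of local minima of integer lattices and the mean number of vertices of three-dimensional Klein polyhedra. We know of no earlier determination of the mean or typical order of the sets counted here.

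We borrow the dyadic boxes from the work on vertices, and the scheme of truncation followed by a second moment from the work on continued fractions. In Section 2 we show that the count is governed by single short vectors of the dual lattice, that is, by deep fractional cuts. We count these vectors in Section 3 and pass to Graver bases in Section 4.

## 2 Irreducible group solutions and fractional cuts

We assume that $n$ is large and put

$$\ell=\log n,\qquad \lambda=\log\log n,\qquad K=\exp(\lambda^3).$$

We also fix $\eta\in(0,1/4]$ and put $C=k/\eta$. Constants implied by $O$ and $\ll$ may depend on $k$, $\kappa$ and $\eta$. All estimates are uniform in $G$. A quantity is *negligible* if it is $O(\ell^{-c})$ for every fixed $c$.

We use the standard bounds $\sum_{e\mid n}1/e\ll\lambda$ and $\tau(n)=n^{o(1)}$, where $\tau$ counts divisors. We also need that

$$\sum_{e\mid n,\ e\ge\sqrt K}\frac1e\quad\text{is negligible.} \tag{5}$$

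Indeed, the sum is at most $K^{-1/(2\lambda)}\prod_{p\mid n}(1-p^{1/\lambda-1})^{-1}$. We have $p^{1/\lambda-1}\ll1/p$ for $p\le\ell$, and $p^{1/\lambda-1}\ll1/\ell$ for the at most $\ell$ larger prime divisors. So the sum is at most $\exp(-\lambda^2/2)\lambda^{O(1)}$.

At most $\kappa\gcd(e,n)$ elements of $G$ are annihilated by an integer $e\ge1$. The same holds in the character group and in every quotient of $G$. A subgroup of index $e$ corresponds to a subgroup of order at most $\kappa$ in $G/eG$, so there are $O(1)$ subgroups of each index. Let $|\chi|$ denote the order of a character. By (5), only a negligible proportion of the characters have $|\chi|\le n/\sqrt K$.

Let $L=\{y\in\mathbb Z^k:\sum a_iy_i=0\}$, and let $g$ be the index in $G$ of the subgroup generated by the $a_i$. Then $\det L=n/g$, and

$$\mathbb P(y\in L)\le\frac{\kappa\gcd(y_1,\dots,y_k,n)}{n},\qquad \mathbb E\,g=\sum_\chi|\chi|^{-k}\ll1. \tag{6}$$

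The dual lattice $L^*$ consists of the $w\in\mathbb R^k$ such that, for some $\chi$, we have $w_i\equiv\chi(a_i)\pmod1$ for all $i$. Each $w\in L^*$ arises from exactly $g$ characters. We put $\theta(w)=\langle\chi(b)\rangle$, so that $w^\top x\equiv\theta(w)\pmod 1$ for all solutions $x$.

For fixed $\chi$, the values $\chi(a_i)$ are independent and uniform on the multiples of $1/|\chi|$. Hence, for functions $F_i\ge0$,

$$\mathbb E\Big[g\sum_{w\in L^*}\prod_iF_i(w_i)\Big]=\sum_\chi\prod_i\Big(\frac1{|\chi|}\sum_{j\in\mathbb Z}F_i\big(j/|\chi|\big)\Big). \tag{7}$$

In particular,

$$\mathbb E\big[g\,\#\{w\in L^*:0<|w_i|\le\delta_i\ \forall i\}\big]\le2^kn\prod_i\delta_i . \tag{8}$$

From the geometry of numbers we need the following transference theorem.

**Property 3** (Banaszczyk, 1993). *For a lattice of rank $j$, the covering radius times the length of a shortest nonzero dual vector is at most $j/2$.*

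For the application in Section 4 we work with two relaxations of irreducibility.

**Definition 4.** A nonzero $x\in\mathbb Z_+^k$ is *hollow* if, for every $J$ with
$$\{i:x_i\ge\eta\|x\|_\infty\}\subseteq J\subseteq\operatorname{supp}x,$$
no $y\in L$ supported on $J$ satisfies $|y_i-x_i/2|\le\eta x_i$ for all $i\in J$. It is *nearly irreducible* if it is hollow and no $y\in L$ satisfies $K^{-1/2}x\le y\le(1-K^{-1/2})x$.

An irreducible solution $x$ is nearly irreducible, since any such $y$ would give the smaller nonzero solution $x-y$.

A *scale* is a nonzero vector $X\in\{0,1,2,4,8,\dots\}^k$. Its *box* consists of the integer vectors $x$ with the same support as $X$ and with $X_i\le x_i<2X_i$ on this support. We put

$$V_X=\frac1n\prod_{X_i>0}X_i,\qquad\|w\|_X=\max_iX_i|w_i|.$$

The scale is *interior* if $K\le X_i\le n/K$ for all $i$. Let $\Omega_X$ be the event that the box contains a hollow vector, and let $h_X$ be the number of hollow solutions in it. For $X$ of full support, let

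$$T_X=g\,\#\{w\in L^*:0<\|w\|_X\le C\},$$

and let $T_X^0$ be the part of $T_X$ that comes from vectors with a zero coordinate.

The first theorem says that every box, however large, contains few hollow solutions on average.

**Theorem 5.** *(i) For every scale, $\mathbb P(\Omega_X)\ll\lambda^{k-1}/V_X$ and $\mathbb E\,h_X\ll\lambda^{k-1}$. If $X$ has full support, then $h_X\ll V_XT_X\mathbf 1_{\Omega_X}$.*

*(ii) For interior scales, $\mathbb E\,h_X\ll1$, and $V_X\,\mathbb E[T_X^0\mathbf 1_{\Omega_X}]$ is negligible.*

*(iii) The sum of $\mathbb E\,h_X$ over all scales with $V_X\le1$ is $O(\ell^{k-1})$.*

*Proof.* Part (i). The argument works for any number of variables and any $b$. So we delete the variables outside the support of $X$.

Put $J_0=\{i:X_i\ge\eta\|X\|_\infty/2\}$. On $\Omega_X$, for every $J\supseteq J_0$, the lattice $L\cap\mathbb R^J$ misses a ball of radius $\eta$ in the coordinates $y_i/X_i$. By Property 3,

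$$(L\cap\mathbb R^J)^*\ \text{ contains a vector } w \text{ with } 0<\|w\|_X\le C. \tag{9}$$

In particular, $T_X\ge g\ge1$ on $\Omega_X$.

Differences of solutions in the box are points $y\in L$ with $|y_i|\le X_i$. The function $F(u)=(\sin(\pi u/2)/(\pi u/2))^2$ is bounded below on $[-1,1]$. Its Fourier transform is bounded and supported in $[-1/2,1/2]$. Poisson summation therefore gives, on $\Omega_X$,

$$h_X\ll\sum_{y\in L}\prod_iF(y_i/X_i)\ll V_X(g+T_X)\ll V_XT_X .$$

It remains to prove that $\mathbb E[T_X\mathbf 1_{\Omega_X}]\ll\lambda^{k-1}/V_X$.

The number $T_X$ counts pairs $(\chi_1,w^1)$ of a character and a corresponding dual vector. On $\Omega_X$ we extend each pair to a chain. Put $H_0=G$ and $I_0=\operatorname{supp}X$. At step $t$ we have a character $\chi_t$ of $H_{t-1}$ and a nonzero $w^t\in\mathbb R^{I_{t-1}}$ with $w_i^t\equiv\chi_t(a_i)$ and $\|w^t\|_X\le C$. We set

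$$J_t=\operatorname{supp}w^t,\qquad I_t=I_{t-1}\setminus J_t,\qquad H_t=\ker\chi_t .$$

Then $a_i\in H_t$ for $i\in I_t$. If $J_t$ meets $J_0$, we stop and put $s=t$. Otherwise $I_t\supseteq J_0$, and (9) supplies the next pair. Thus $s\le k$, and $T_X\mathbf 1_{\Omega_X}$ is at most the number of chains.

Fix $s$, the sets $J_t$ and the characters $\chi_t$. The expected number of chains with these data factors over the coordinates. For $i\in J_t$ we need $a_i\in H_{t-1}$, and given this, the expected number of nonzero choices for $w_i^t$ is at most $2C/X_i$. For $i\in I_s$ we need $a_i\in H_s$. Since $J_s\ne\emptyset$, the expectation is

$$\ll\frac1{nV_X}\cdot\frac1{[G:H_{s-1}]}\prod_{i\in I_s}\frac{X_i}{[G:H_s]}. \tag{10}$$

For $j\in J_s\cap J_0$, the entry $w_j^s$ is a nonzero multiple of $1/|\chi_s|$. So a chain exists only if $[G:H_s]\ge|\chi_s|\ge X_j/C\gg\|X\|_\infty$. Every factor of the last product in (10) is then $O(1)$.

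The number of sequences $\chi_1,\dots,\chi_s$ with given $H_1,\dots,H_{s-1}$ is at most $|H_{s-1}|\prod_{t<s}[H_{t-1}:H_t]=n$. Write $e_t=[H_{t-1}:H_t]$. As there are $O(1)$ subgroups of each index, the chains of length $s$ contribute

$$\ll\frac1{V_X}\sum_{e_1,\dots,e_{s-1}\mid n}\frac1{e_1\cdots e_{s-1}}\ll\frac{\lambda^{s-1}}{V_X}. \tag{11}$$

Part (ii). For an interior scale, every chain has $e_1=|\chi_1|\ge K/C$. By (5), the contribution (11) for $s\ge2$ is negligible after multiplication by $V_X$. The chains with $s=1$ contribute $O(1/V_X)$. If $s=1$ and $w^1$ has a zero coordinate $i$, then (10) contains the factor $X_i/|\chi_1|$. This factor is $O(1)$, and it is at most $K^{-1/2}$ for all but a negligible proportion of the characters.

Part (iii). Consider scales with support size $j$. The sum of their values $V_X\le1$ is $O(\ell^{j-1})$. For random $b$, a given $x$ is a solution with probability $\mathbb E g/n$, so $\mathbb E h_X\ll V_X$. For $b=0$, (6) gives $\mathbb E h_X\ll V_X\sum_{e\mid n}e^{1-j}$. This is $O(V_X)$ for $j=k$ and $O(\lambda V_X)$ for $2\le j<k$.

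Finally, let $j=1$, and let $a_i$ have order $q$. The solutions on the $i$-th axis lie in one class modulo $q$, and hollow ones have $x_i<q/(2\eta)$. So there are $O(1)$ of them. □

For the rest of this section, let $\lambda\le R\le\ell$. We call a scale *regular* if it is interior and $V_X\ge R^{7k}$. At such a scale, a short dual vector rarely has a second, independent one beside it.

**Lemma 6.** *Let $X$ be regular. Let $P_X$ be $g^2$ times the number of linearly independent pairs $w,w'\in L^*$ such that $\|w\|_X,\|w'\|_X\le R^3$ and $w$ has no zero coordinate. Then $V_X\,\mathbb E P_X\ll1/R$.*

*Proof.* Put $\delta_i=R^3/X_i\le1$, $\delta=\max_i\delta_i$ and $\rho=n\prod_i\delta_i=R^{3k}/V_X$. The number $P_X$ counts the pairs together with characters $\chi,\chi'$ that induce them. For fixed characters, consider the relation lattice

$$\Delta(\chi,\chi')=\{(u,u')\in\mathbb Z^2:u\chi+u'\chi'=0\}. \tag{12}$$

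Let $e\le n$ be its index, $Y\ll\sqrt n$ the length of its shortest nonzero vector, and $\Gamma$ its dual. The points $(\chi(a_i),\chi'(a_i))$ are independent and uniform in $\Gamma/\mathbb Z^2$, which has $e$ elements.

The lattice $\Gamma$ is a rotated copy of $\Delta/e$. It lies on parallel lines at distance $1/Y$, with spacing $Y/e$ on each line, and $Y/e$ is its minimum. So the expected number of nonzero choices for $(w_i,w_i')$ in $[-\delta_i,\delta_i]^2$ is zero unless $Y\le2n\delta_i$, and in that case it is

$$\ll\frac1e\cdot\frac{\delta_ie}{Y}\,(1+\delta_iY)=\delta_i\Big(\delta_i+\frac1Y\Big).$$

If $w$ and $w'$ are independent, some point $(w_i,w_i')$ lies off the central line. Hence $1/Y\ll\delta$.

A given $(u,u')\ne0$ is a relation for at most $\kappa n\gcd(u,u',n)$ pairs of characters. Thus $O(n\lambda Y_0^2)$ pairs have $Y\le Y_0$, and

$$\mathbb E P_X\ll\lambda\rho\sum_YY^2\prod_i\Big(\delta_i+\frac1Y\Big).$$

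Here $Y\ge1$ runs over the powers of two with $1/\delta\ll Y\ll\min(\sqrt n,\,n\min_i\delta_i)$.

The factor with $\delta_i=\delta$ is $O(\delta)$. We expand the other factors. The term without $1/Y$ is $Y^2\rho/n$, and the terms with one factor $1/Y$ are $Y\rho/(n\delta_i)$. Their sums over $Y$ are $O(\rho)$. Every other term is $O(\delta)$, and $Y$ takes $O(\ell)$ values. Therefore

$$V_X\,\mathbb E P_X\ll\lambda R^{3k}\big(R^{3k}/V_X+\ell R^3/K\big)\ll1/R.\qquad\square$$

We call a primitive $w\in L^*$ *isolated* if all $w_i>0$ and every $w'\in L^*$ with $|w_i'|\le R^2w_i$ for all $i$ is a multiple of $w$. We put $U(w)=g/(n\prod_iw_i)$.

**Lemma 7.** *(i) Let $\Lambda\subset\mathbb R^k$ be a lattice of full rank, let $v\in\Lambda^*$ be primitive with $\|v\|_\infty\le2C$, and let $r\ge2kC$. Suppose that all $v'\in\Lambda^*$ with $\|v'\|_\infty\le r$ are multiples of $v$. Then $\Lambda\cap v^\perp$ has covering radius at most $k/r$ in $v^\perp$.*

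*(ii) Let $w$ be isolated and $t\in\{\theta(w),\theta(w)+1\}$. The number of solutions with $w^\top x=t$ is*
$$U(w)\Big(\frac{t^{k-1}}{(k-1)!}+O(1/R)\Big).$$
*The same holds if we also require $w_ix_i\ge1/R$ for all $i$.*

*Proof.* Part (i). The dual of $\Lambda\cap v^\perp$ is the projection of $\Lambda^*$ to $v^\perp$. A nonzero projected vector of length $u$ lifts to a vector independent of $v$ of length at most $u+\|v\|_2/2$. Hence $u\ge r/2$, and Property 3 applies.

Part (ii). In the coordinates $y_i=w_ix_i$, the lattice $L$ has determinant $1/U(w)$, and $w$ becomes $v=(1,\dots,1)$. Since $w$ is primitive, the solutions in question are the points of a translate of $\Lambda\cap v^\perp$ in the simplex $\{y\ge0:\sum y_i=t\}$.

The simplex has volume $\sqrt k\,t^{k-1}/(k-1)!$. The lattice $\Lambda\cap v^\perp$ has determinant $\sqrt k/U(w)$, and its Voronoi cells have diameter $O(R^{-2})$ by (i). Comparing volumes gives the formula. The additional requirement replaces $t$ by $\max(t-k/R,0)$. □

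We can now express the number of irreducible solutions as a sum over cuts. Fix a smooth $\psi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\psi(2^ju)=1$ for $u>0$. Put $\omega(u)=\psi(u)/u$, so that $\int\omega=\log2$. For a set $\mathcal X$ of regular scales, define

$$f(w)=\sum_{X\in\mathcal X}V_X\prod_i\omega(X_iw_i),\qquad W=\frac g{(k-1)!}\sum_{w\in L^*\text{ primitive}}\theta(w)^{k-1}f(w).$$

For $w>0$ we have $gf(w)=U(w)\sum_{X\in\mathcal X}\prod_i\psi(X_iw_i)\le U(w)$. By (8),

$$S_d:=g\sum_{w\in L^*}f(dw)\quad\text{satisfies}\quad\mathbb E S_d\ll d^{-k}|\mathcal X|\qquad(d=1,2,\dots). \tag{13}$$

Let $\mathcal X^\circ$ be the set of $X\in\mathcal X$ such that all scales $X'$ with $X/4\le X'\le2RX$ belong to $\mathcal X$.

**Theorem 8.** *There is a random variable $Z\ge0$ with $\mathbb E Z\ll|\mathcal X|/R$ such that*

*(i) there are at least $W-Z$ tight solutions;*

*(ii) the boxes of $\mathcal X^\circ$ contain at most $W+Z$ nearly irreducible solutions.*

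*Proof.* We let $Z$ be the sum of the error terms that arise below.

Part (i). Suppose that a primitive $w$ contributes to the term $X$ of $f$ and is not isolated. Then it is the first member of a pair counted by $P_X$. Such vectors contribute $O(\sum_XV_XP_X)$ to $W$, which is admissible by Lemma 6.

For each isolated $w$ in the support of $f$, take the solutions with $w^\top x=\theta(w)$ and all $w_ix_i\ge1/R$. They are tight, because $0<w_i<1$. If the same $x$ is taken for $w$ and $w'$, then $w_i'\le1/x_i\le Rw_i$ for all $i$, so $w'=w$. Now apply Lemma 7(ii) and $gf\le U$. The resulting error is $O(S_1/R)$.

Part (ii). Let $X\in\mathcal X^\circ$ and assume $\Omega_X$. Let $w$ be a shortest nonzero vector of $L^*$ for $\|\cdot\|_X$. It is primitive, and $\|w\|_X\le C$ by (9).

*Case 1: $w$ has a zero coordinate, or some $w'\in L^*$ independent of $w$ has $\|w'\|_X\le R^3$.* Then every vector counted by $T_X$ has a zero coordinate or an independent partner. Thus $h_X\ll V_X(T_X^0\mathbf 1_{\Omega_X}+P_X)$. This has mean $O(1/R)$ by Theorem 5(ii) and Lemma 6.

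*Case 2: Case 1 fails, and $X_i|w_i|\le1/R$ for some $i$.* Now $T_X$ counts only multiples of $w$, so $h_X\ll V_Xg/\|w\|_X$. We split according to $2^{-j-1}C<\|w\|_X\le2^{-j}C$ and use (8). The mean contribution is $\ll R^{-1}\sum_{j\ge0}2^j2^{-j(k-1)}\ll1/R$.

*Case 3: both cases fail.* Let $x$ be a nearly irreducible solution in the box. In the coordinates $y_i/x_i$, the vector $w$ becomes $v=(w_ix_i)_i$, with $1/R<|v_i|\le2C$. By Lemma 7(i), every point $y$ with $v^\top y\in\mathbb Z$ is within $k/R^3$ of the lattice. Since $x$ is nearly irreducible, $v^\top y$ takes no integer value on the cube $[R^{-2},1-R^{-2}]^k$.

Let $p$ and $-q$ be the sums of the positive and of the negative entries of $v$. The range of $v^\top y$ on the cube is

$$\big[-q+R^{-2}(p+q),\ \ p-R^{-2}(p+q)\big].$$

If $p$ and $q$ were both positive, both would exceed $1/R$, and the range would contain $0$. So we may choose the sign of $w$ such that $w>0$. The range then begins in $(0,1)$ and avoids $1$, whence $w^\top x=p<1+1/R$. Consequently,

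$$w^\top x=\theta(w),\qquad\text{or}\qquad w^\top x=\theta(w)+1\ \text{ and }\ \theta(w)<1/R.$$

We also have $1/R<X_iw_i<2$. As Case 1 fails, $w$ is isolated. As $X\in\mathcal X^\circ$, we have $gf(w)=U(w)$. By Lemma 7(ii), the number of solutions in Case 3, over all boxes together, is at most

$$W+O\Big(S_1/R+g\sum_{w\in L^*,\ \theta(w)<1/R}f(w)\Big).$$

Given the coefficients $a_i$, the value $\theta(w)$ is uniform on a set $\{1/e,2/e,\dots,1\}$, with $e=1$ in the model $b=0$. So $\theta(w)<1/R$ has conditional probability at most $1/R$, and (13) completes the proof. □

## 3 Counting irreducible group solutions

We begin with the mean. Möbius inversion gives

$$S:=g\sum_{w\in L^*\text{ primitive}}f(w)=\sum_{d\ge1}\mu(d)S_d. \tag{14}$$

A vector $w$ in the support of $f$ has order at least $K/2$ modulo $\mathbb Z^k$. For random $b$, the conditional mean of $\theta(w)^{k-1}$ is therefore $1/k+O(1/K)$. In both models,

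$$\mathbb E[W\mid a]=\big(\gamma+O(1/K)\big)\,S/(k-1)!. \tag{15}$$

**Theorem 9.** *Let $k\ge3$ and $\kappa$ be fixed, and let $G$ be an abelian group of order $n$ with a cyclic subgroup of index at most $\kappa$. In both random models of Section 1, the expected number of irreducible solutions to (1) is*

$$\gamma\,\frac{1-1/k!}{(k-1)!\,\zeta(k)}\,(\log n)^k+O\big((\log n)^{k-1}(\log\log n)^{k+2}\big).$$

*The same formula holds for the tight solutions.*

*Proof.* Take $R=\ell$, and let $\mathcal X$ be the set of all regular scales. For a character of order $e$, we have the Riemann sum estimate

$$\frac1e\sum_{j\in\mathbb Z}\omega(dX_ij/e)=\frac1{dX_i}\Big(\log2+O\big(\min(1,dX_i/e)\big)\Big).$$

For all but a negligible proportion of the characters, $X_i/e\le K^{-1/2}$. By (7), (14) and (15),

$$\mathbb E W=|\mathcal X|\Big(\frac{\gamma(\log2)^k}{(k-1)!\,\zeta(k)}+O(1/\ell)\Big).$$

Irreducible solutions satisfy $x_i\le n$. In the coordinates $t_i=(\log X_i)/\ell$, the scales of full support with $X_i\le n$ and $V_X\ge1$ form a grid of mesh $(\log2)/\ell$ in the polytope $\{t\in[0,1]^k:\sum t_i\ge1\}$. This polytope has volume $1-1/k!$. The grid points outside $\mathcal X^\circ$ lie within $O(\lambda^3/\ell)$ of its boundary, so there are $O(\ell^{k-1}\lambda^3)$ of them. In particular,

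$$|\mathcal X|(\log2)^k=(1-1/k!)\,\ell^k+O(\ell^{k-1}\lambda^3).$$

There are $O(\ell^{k-1})$ further scales with smaller support and $X_i\le n$. By Theorem 5(i) and (iii), the boxes outside $\mathcal X^\circ$ contain $O(\ell^{k-1}\lambda^{k+2})$ irreducible solutions on average. Theorem 8 now gives the lower bound for tight solutions and the upper bound for irreducible ones. □

For the typical number we discard the scales at which a short dual vector is unlikely to occur at all. Fix $0<\alpha<1/(2k)$, take $R=\lambda$, and from now on let

$$\mathcal X=\{X:\ X_i\ge n^\alpha\ \forall i,\quad\lambda^{7k}\le V_X\le\ell^{k-1-\alpha}\}.$$

Since $k\ge3$, these scales satisfy

$$X_i\le n^{1-\alpha},\qquad X_iX_j\le n^{1-\alpha+o(1)}\quad(i\ne j). \tag{16}$$

In particular they are regular. Counting them according to the value of $V_X$ gives

$$|\mathcal X^\circ|\sim|\mathcal X|\sim\frac{(k-1-\alpha)(1-k\alpha)^{k-1}}{(k-1)!\,(\log2)^k}\,\ell^{k-1}\lambda. \tag{17}$$

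The next lemma is the main step. We transfer the sum from $L^*$ to $L$, because two generic vectors belong to $L$ almost independently.

**Lemma 10.** *For fixed $\alpha$ and $d$, the quotient $S_d/|\mathcal X|$ tends to $(\log2)^k/d^k$ in probability.*

*Proof.* Constants may depend on $\alpha$ and $d$. Let $\varphi(u)=\omega(du)$ and $\Phi_X(y)=\prod_i\hat\varphi(y_i/X_i)$. Poisson summation gives

$$S_d=\sum_{X\in\mathcal X}\sum_{y\in L}\Phi_X(y).$$

The terms $y=0$ contribute $|\mathcal X|(\log2)^k/d^k$. We must show that the rest is $o(|\mathcal X|)$ in probability.

*Truncation.* Put $Q=n^{\alpha/(100k)}$, $Q_1=Q^{3k}$ and $Q_2=Q_1^5=n^{0.15\alpha}$. Let

$$\mathcal Y_X=\{y\in\mathbb Z^k:\ 0<|y_i|\le QX_i\ \forall i,\quad\gcd(y_i,y_j)\le Q_2\ \forall i\ne j\}.$$

We claim that for every integer $e\ge1$,

$$e\sum_{y\in e\mathbb Z^k\setminus\mathcal Y_X,\ y\ne0}|\Phi_X(y)|\ll nV_X/Q_2. \tag{18}$$

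To see this, we use $\sum_{j\ne0}|\hat\varphi(ej/X_i)|\ll X_i/e$. Vectors with a zero coordinate contribute $O(nV_X/n^\alpha)$. The restriction $|y_i|>QX_i$ saves any fixed power of $Q$, by the rapid decay of $\hat\varphi$. Finally, let $y$ have full support, and let two coordinates have a common divisor $c>Q_2$. We use divisibility by $c$ in these two and by $e$ in a third, and obtain $O(nV_X\sum_{c>Q_2}c^{-2})$. This proves (18).

By (6) and (18), summed over $e\mid n$, the nonzero $y\notin\mathcal Y_X$ contribute $n^{o(1)}/Q_2$ in absolute mean. It therefore suffices to prove $\mathbb E\,\Xi^2=o(|\mathcal X|^2)$ for the real random variable

$$\Xi=\sum_{X\in\mathcal X}\ \sum_{y\in L\cap\mathcal Y_X}\Phi_X(y).$$

By orthogonality of characters,

$$\mathbb P(y,y'\in L)=n^{-2}\sum_\Delta r(\Delta)\,\mathbf 1\big[(y_i,y_i')\in\Delta\ \forall i\big], \tag{19}$$

where $r(\Delta)$ is the number of pairs of characters whose relation lattice (12) is $\Delta$. Such a pair embeds $\mathbb Z^2/\Delta$ in the character group. So the index $e$ of $\Delta$ divides $n$, and $r(\Delta)\le\kappa^2e$.

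We insert (19) into $\mathbb E\,\Xi^2$ and distinguish three ranges of $e$. There are only $n^{o(1)}$ triples $(X,X',e)$, so a power saving for each triple suffices.

*The range $e\le Q_1$.* For fixed $\Delta$ and $y'$, the admissible $y$ form a union of classes modulo $e$. The function $\varphi$ vanishes at all multiples of $X_i/e$, including $0$. By Poisson summation, $\Phi_X$ therefore sums to zero on every class modulo $e$. By (18), applied with modulus $1$, the sum over the admissible $y\in\mathcal Y_X$ is $O(nV_X/Q_2)$.

The sum of $|\Phi_{X'}(y')|$ is $O(nV_{X'})$, and there are at most $e^2$ lattices of index $e$. The whole range contributes at most $n^{o(1)}Q_1^4/Q_2=o(1)$.

*The range $Q_1<e\le n/Q_1$.* Put $s_i=Q^2X_iX_i'$. Let $N_i(\Delta)$ count the points of $\Delta$ with $0<|y_i|\le QX_i$ and $0<|y_i'|\le QX_i'$. If these points span the plane, there are $O(s_i/e)$ of them. Otherwise they lie on a line that is not an axis. In either case,

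$$N_i(\Delta)\ll s_i/e+\sqrt{s_i}.$$

We claim further that, summing over all lattices of index $e$,

$$\sum_\Delta N_1(\Delta)N_2(\Delta)\le n^{o(1)}\big(s_1s_2/e+\sqrt{s_1s_2}\big). \tag{20}$$

Consider quadruples $(y_1,y_1',y_2,y_2')$ with greatest common divisor $c$. By the Smith normal form, the lattice generated by $(y_1,y_1')$ and $(y_2,y_2')$ contains $c$ times a primitive vector. By the Hermite normal form, at most $\sum_{t\mid\gcd(c,e)}t\le c\,\tau(e)$ lattices of index $e$ contain that vector.

If both points lie in such a lattice, then the nonzero integers $y_1y_2'/c^2$ and $y_2y_1'/c^2$ are congruent modulo $e/\gcd(e,c^2)$. Choosing first the integer with the smaller range, we find $O(c^{-2}(\sqrt{s_1s_2}+s_1s_2/e))$ such pairs of integers. Each comes from $n^{o(1)}$ quadruples, by the divisor bound. Summing over $c\le n$ proves (20).

We have $n^2\le\prod_is_i\le n^{2+o(1)}Q^{2k}$. So the triple $(X,X',e)$ contributes at most

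$$n^{o(1)}Q^{2k}\cdot e\,\Big(\frac1e+\frac1{\sqrt{s_1s_2}}\Big)\prod_{i\ge3}\Big(\frac1e+\frac1{\sqrt{s_i}}\Big).$$

Expand $e$ times the product of the brackets. The term without $1/e$ is at most $e/n\le1/Q_1$. In any other term, one factor $1/e$ cancels $e$. There are $k-1\ge2$ brackets, so another factor remains, and it is at most $1/Q_1$. The contribution is thus at most $n^{o(1)}Q^{-k}$.

*The range $e>n/Q_1$.* We show that only parallel vectors $y\in\mathcal Y_X$ and $y'\in\mathcal Y_{X'}$ occur. All minors $y_iy_j'-y_jy_i'$ are divisible by $e$.

Call $(i,j)$ *big* if $X_iX_j'>n^{1-\alpha/3}$. By (16), two big pairs cannot differ in both entries. So all big pairs share their first entry or all share their second. As $k\ge3$, there are $i\ne j$ such that neither $(i,j)$ nor $(j,i)$ is big. The corresponding minor has absolute value at most $2Q^2n^{1-\alpha/3}<e$, so it vanishes. Hence

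$$(y_i,y_j)=p\,(z_i,z_j),\qquad(y_i',y_j')=p'(z_i,z_j),$$

with $\gcd(z_i,z_j)=1$ and $0<|p|,|p'|\le Q_2$. For any index $t$, the minors for $(i,t)$ and $(j,t)$ show that $e$ divides $py_t'-p'y_t$. This number has absolute value at most $2Q_2Qn^{1-\alpha}<e$. Thus $py'=p'y$.

All terms of (19) are nonnegative. So this range contributes at most the sum of $|\Phi_X(y)\Phi_{X'}(y')|\,\mathbb P(y,y'\in L)$ over all $X,X'$ and all parallel pairs of full support. Write such a pair as $y=qz$, $y'=\pm q'z$, with $z$ primitive and $q,q'\ge1$. Then $\mathbb P(y,y'\in L)\le\kappa\gcd(q,q')/n$.

We have $\sum_X|\Phi_X(y)|\ll\Psi(y):=\sum_X\prod_i(1+|y_i|/X_i)^{-2}$. Summing over $z$ of full support gives

$$\sum_z\Psi(qz)^2\ll q^{-k}\sum_{X,X'}\prod_i\min(X_i,X_i')\ll q^{-k}\,|\mathcal X|\,n\,\ell^{k-1-\alpha}.$$

The last step uses $\min(X_i,X_i')=\sqrt{X_iX_i'}\;2^{-|\log_2(X_i/X_i')|/2}$. By the Cauchy–Schwarz inequality, the range contributes

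$$\ll|\mathcal X|\,\ell^{k-1-\alpha}\sum_{q,q'\ge1}\frac{\gcd(q,q')}{(qq')^{k/2}}\le|\mathcal X|\,\ell^{k-1-\alpha}\,\zeta(k-1)\,\zeta(k/2)^2 .$$

By (17), this is $o(|\mathcal X|^2)$. □

We say that a random quantity is $(c+o(1))M_n$ *with high probability* if its quotient by $M_n$ tends to $c$ in probability. For use in Section 4, we call $x$ *skew* if it has full support and one coordinate exceeds $\exp(\ell^{2/3})$ times each of the others.

**Theorem 11.** *Under the assumptions of Theorem 9, and with $M_n$ as in (3), the following hold with high probability as $n\to\infty$.*

*(i) The numbers of tight, of irreducible and of nearly irreducible solutions are all $(\gamma+o(1))M_n$.*

*(ii) Only $o(M_n)$ hollow solutions are not skew.*

*Proof.* Part (i). By (13), the terms $d>d_0$ in (14) have absolute mean $O(|\mathcal X|/d_0)$. Lemma 10 therefore gives $S/|\mathcal X|\to(\log2)^k/\zeta(k)$ in probability. For $b=0$ we have $W=S/(k-1)!$.

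For random $b$, condition on the coefficients. Distinct primitive $w,w'$ in the support of $f$ are linearly independent, and their entries are at most $2/K$. Hence $uw+u'w'\notin\mathbb Z^k$ for integers with $0<\max(|u|,|u'|)<K/4$. The corresponding Fourier coefficients of the distribution of $(\theta(w),\theta(w'))$ vanish. By Weyl's criterion, the covariance of $\theta(w)^{k-1}$ and $\theta(w')^{k-1}$ is $o(1)$, uniformly. Since $f\ll\ell^{k-1-\alpha}$, we get

$$\operatorname{Var}(W\mid a)\ll g\,\ell^{k-1-\alpha}S+o(S^2).$$

As $\mathbb E g\ll1$, this is $o(|\mathcal X|^2)$ in probability. By (15), (17) and Chebyshev's inequality, in both models $W/M_n$ converges in probability to $\gamma+O(\alpha)$. Here and below the implied constants do not depend on $\alpha$. The error $Z$ of Theorem 8 has mean $o(M_n)$.

It remains to bound the hollow solutions outside the boxes of $\mathcal X^\circ$. There are $O(j^{k-1})$ scales with $nV_X=2^j$. By Theorem 5(i), the probability that some box with $V_X>\ell^{k-1+\alpha}$ contains a hollow vector is $O(\lambda^{k-1}\ell^{-\alpha})=o(1)$. By Theorem 5(iii), the boxes with $V_X\le1$ contribute $o(M_n)$ on average.

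Now let $1\le V_X\le\ell^{k-1+\alpha}$. A scale in this range that is not interior has a coordinate below $K\ell^k$. There are $O(\ell^{k-2}\lambda^4)$ such scales, and by Theorem 5(i) they contribute $o(M_n)$ on average. The count that gave (17) shows that $O(\alpha M_n)$ interior scales in the range lie outside $\mathcal X^\circ$. By Theorem 5(ii), they contribute $O(\alpha M_n)$ on average.

By Theorem 8 and Markov's inequality, all three numbers are $(\gamma+O(\sqrt\alpha))M_n$, except with probability $O(\sqrt\alpha)+o(1)$. Letting $\alpha\to0$ proves (i).

Part (ii). As before, only scales with $1\le V_X\le\ell^k$ matter. If the box contains a vector that is not skew, then $X$ has a zero coordinate or two coordinates within a factor $2\exp(\ell^{2/3})$ of each other. There are $O(\ell^{k-4/3}\lambda)$ such scales, and Theorem 5(i) gives the claim. □

**Remark 12.** Under the same assumptions, the reformulation of Köppe et al. (2004) for a random feasible right-hand side has $(1+1/k+o(1))M_n$ new variables with high probability. The constraints of the lifting program of Jach et al. (2006, Theorem 12) are indexed by irreducible solutions to the $2^k$ equations $\sum\pm a_ix_i=0$. With high probability there are at most $(2^k+o(1))M_n$ of them, whatever the bounds on the variables. For fixed $k$, both constructions thus typically have size polynomial in $\log n$.

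## 4 Graver bases using group irreducibles

In this section we pass from a single group relaxation to the whole integer program. The groups that arise need not be cyclic, which is why we have allowed the parameter $\kappa$. The following sieve result controls it.

**Property 13** (Ekedahl, 1991; Poonen, 2003). *Let $F_1,F_2$ be integer polynomials in several variables that are coprime over $\mathbb Q$. The upper density of the integer points at which $F_1$ and $F_2$ have a common prime divisor greater than $t$ tends to $0$ as $t\to\infty$.*

Let $B$ be a basis of $A\in\mathbb Z^{m\times(m+k)}$, with complement $\bar B$. For $i\in\bar B$, let $a_i$ be the class of the $i$-th column in $G_B=\mathbb Z^m/A_B\mathbb Z^m$. The projection $x\mapsto x_{\bar B}$ maps the integer kernel of $A$ bijectively onto the lattice $L$ of these coefficients.

For a nonzero integer kernel vector $x$, the vector $(|x_i|)_{i\in\bar B}$ solves the homogeneous equation with coefficients $\pm a_i$, where the signs are those of the $x_i$. We call $x$ *$B$-tight*, *$B$-hollow*, and so on, if this solution has the respective property. The signs chosen for zero coordinates do not matter. A $B$-irreducible vector belongs to $\mathcal G(A)$, since $y\sqsubseteq x$ implies $y_{\bar B}\sqsubseteq x_{\bar B}$.

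**Theorem 14.** *Fix $m\ge1$ and $k\ge3$. Let the entries of $A\in\mathbb Z^{m\times(m+k)}$ be independent and uniform in $\{-N,\dots,N\}$. As $N\to\infty$, formula (4) holds with high probability. Moreover, with high probability, all but $o(|\mathcal G(A)|)$ elements of $\mathcal G(A)$ are $B$-tight for at least $m+1$ bases $B$.*

*Proof.* For $\varepsilon>0$, call $A_B$ *good* if $|\det A_B|\ge\varepsilon N^m$ and $G_B$ has a cyclic subgroup of index at most $1/\varepsilon$. We first show that, for small $\varepsilon$ and large $N$, all $m\times m$ submatrices are good with probability arbitrarily close to one.

For the determinant this holds because $A/N$ tends to the uniform distribution on a cube. The index of a largest cyclic subgroup of $G_B$ is $1$ if $m=1$. For $m\ge2$ it is the greatest common divisor of the minors of $A_B$ of order $m-1$. Two of these minors are coprime polynomials, so Property 13 excludes large prime factors. For each of the remaining primes $p$, the density of the points where $p^j$ divides a given minor tends to $0$ as $j\to\infty$.

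We may therefore fix $\varepsilon$ and work on the event that all $A_B$ are good. By Cramer's rule, there is a constant $D=D(\varepsilon,m,k)\ge1$ such that all entries of $A_B^{-1}A_{\bar B}$ have absolute value in $[1/D,D]$ and

$$\|y\|_\infty\le D\,\|y_{\bar B}\|_\infty\qquad\text{for all }B\text{ and all real }y\text{ with }Ay=0. \tag{21}$$

We take $\kappa=1/\varepsilon$ and $\eta=1/(4D^2)$.

Condition on a single good $A_B$, and put $n=|\det A_B|$. The entries of $A_B^{-1}$ are $O(1/N)$, so each class of $G_B$ has $O(1)$ representatives in $[-N,N]^m$. The $a_i$ are thus independent, and each value has probability $O(1/n)$. Every event of probability $o(1)$ for uniform coefficients still has probability $o(1)$.

Since $\log n\sim m\log N$, we have $M_n\sim M:=m^{k-1}M_N$. Apply Theorem 11 with $b=0$ to every basis and each of the $2^k$ sign patterns. With high probability, for every $B$:

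(a) at most $(2^k+o(1))M$ kernel vectors are $B$-nearly irreducible;

(b) at least $(2^k-o(1))M$ kernel vectors are both $B$-tight and $B$-skew;

(c) only $o(M)$ kernel vectors are $B$-hollow but not $B$-skew.

In (b) we used that a skew vector belongs to exactly one sign pattern.

Put $\Theta=\exp(\sqrt{\log N})$. Then $\sqrt K=o(\Theta)$ and $\Theta=o(\exp(\ell^{2/3}))$ for every $B$. Call $x$ *peaked* if there is a set $P(x)$ of $m+1$ indices such that $|x_i|>\Theta|x_j|$ for all $i\in P(x)$ and $j\notin P(x)$. This set is unique. We make three observations.

*A $B$-skew vector is peaked, with $B\subset P(x)$.* Let $j\in\bar B$ be its dominant coordinate. The bounds on $A_B^{-1}A_{\bar B}$ give $|x_i|\ge|x_j|/(2D)$ for $i\in B$. So $P(x)=B\cup\{j\}$.

*If $x\in\mathcal G(A)$ and $B$ is among the indices of its $m+1$ largest entries in absolute value, then $x$ is $B$-hollow.* Applying (21) to the indices of the $m$ largest entries shows that the $m+1$ largest are all at least $\|x\|_\infty/D$. Suppose that hollowness fails, and lift the violating lattice point to an integer kernel vector $y$. Then $\|(y-x/2)_{\bar B}\|_\infty\le\eta\|x\|_\infty$. By (21), $|y_i-x_i/2|\le|x_i|/4$ for $i\in B$. Hence $y\sqsubseteq x$ and $y\ne0,x$, a contradiction.

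*If $x\in\mathcal G(A)$ is peaked and $P(x)=B\cup\{j\}$, then $x$ is $B$-nearly irreducible.* It is $B$-hollow by the previous observation. Suppose that an integer kernel vector $y$ violates the second condition of Definition 4. Put $t=y_j/x_j\in[K^{-1/2},1-K^{-1/2}]$. Then $\|(y-tx)_{\bar B}\|_\infty\le\|x\|_\infty/\Theta$. By (21), $y_i/x_i=t+O(1/\Theta)\in(0,1)$ for $i\in B$. Again $y\sqsubseteq x$ and $y\ne0,x$, a contradiction.

By the first two observations and (c), only $o(M)$ elements of $\mathcal G(A)$ are not peaked.

Now count the pairs $(x,B)$ such that $x\in\mathcal G(A)$ is peaked and $B\subset P(x)$. Each peaked $x$ occurs $m+1$ times. Each $B$ occurs at most $(2^k+o(1))M$ times, by the third observation and (a). It occurs at least $(2^k-o(1))M$ times with $x$ being $B$-tight, by the first observation and (b). Therefore

$$(m+1)\,|\mathcal G(A)|=\binom{m+k}{m}\big(2^k+o(1)\big)M,$$

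which is (4). In all but $o(M)$ of the pairs, $x$ is $B$-tight. This proves the second assertion. □

**Example 15.** For a random knapsack equation in four variables we have $m=1$ and $k=3$. With high probability its Graver basis has $(8/\zeta(3)+o(1))(\log N)^2\log\log N$ elements, counting $x$ and $-x$ separately. By comparison, the row $(1,1,1,N)$ has more than $N^2/2$.

**Conclusions.** In fixed dimension $k\ge3$ and for groups close to cyclic, a large group order is typically no obstacle to the size of the constructions based on irreducible solutions. For a random matrix of fixed format and corank at least three, the group relaxations together yield almost the entire Graver basis. These results are asymptotic. They do not cover the master equation, where the number of variables grows with the group.

Several questions remain:

- How do the counts change when $k$ grows with $n$?
- What replaces Theorems 9 and 11 for groups without a cyclic subgroup of bounded index?
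- Do the fluctuations of the number of irreducible solutions follow a stable law?
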